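# Twin Tensors and Identifiability in the High-Field Model for Electron-Nuclear Double Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** ENDOR spectra of frozen solutions are recorded in order to infer hyperfine tensors and, from these, the positions of nuclei. Drift models estimate such spectra up to scale and offset. We determine what the spectra reveal about the structure, in the first-order high-field model with orientations selected by a known $g$-tensor with three distinct principal values. Almost every hyperfine tensor has a *twin*, not related to it by sign change or reflection, which gives exactly the same spectrum at every field. For finitely many nuclei with tensors outside a fixed two-dimensional subspace, there is no further ambiguity. If the excitation profile is a finite mixture of Lorentzians, then one noise-free spectrum, at any field outside a finite set, determines arbitrarily many such tensors and their relative weights up to these ambiguities. In particular, it determines the positions of point dipoles up to reflections. The proof uses the monodromy of elliptic integrals. On sufficiently large frequency grids we deduce set-valued strong consistency and, at regular parameters, a central limit theorem for the structure. In contrast, continuous distributions of positions are not determined even by the spectra at all fields.

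## 1 Introduction

Much of structural biology rests on inferring the geometry of a molecule from indirect measurements. *Electron-nuclear double resonance* (ENDOR) spectroscopy measures the coupling between an unpaired electron and nearby magnetic nuclei. Each coupling is described by a symmetric $3\times3$ matrix, the *hyperfine tensor*, which for a remote nucleus encodes its distance and direction [MDD+20]. A frozen solution contains molecules in all orientations, and the strength of the magnetic field selects those that contribute to the signal. This *orientation selection* has been used for decades to determine hyperfine tensors [HMV84, HHK85], typically by fitting simulated spectra at a few fields.

The statistical analysis has two steps. The first leads from the raw echo signals to the spectrum. For this step, [PEH+21] introduced the drift model. In [WZB+23] it was formulated on complex projective space, and strong consistency and a central limit theorem (CLT) were proved for known noise covariance. Unknown covariance is treated in [PJPH26]. Because of the drift, spectra are obtained only up to scale and offset.

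The second step leads from the spectrum to the structure and is the purpose of the experiment. In [WKH+23], for example, spectral uncertainties from the drift model are propagated to hyperfine couplings. Such error bars presuppose that the structure is identifiable. When the spectra of all candidate structures are given in advance and only their weights are unknown, this is a rank condition, see [SW26]. For unknown tensors and an unknown number of nuclei we are not aware of an identifiability theorem.

This paper answers three questions about the second step, all within the model of Definition 2.1.

Firstly, which tensors cannot be told apart at any field? Changing the sign of a tensor, or reflecting it in a principal plane of the $g$-tensor, is well known to leave the spectra unchanged. In Section 3 we show that almost every tensor has, up to these symmetries, exactly one further partner. Its principal axes can differ from the true ones by tens of degrees. Thus $K$ generic tensors admit $2^K$ different structures with identical spectra.

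Secondly, how many spectra are needed to determine everything else? Our main result, Theorem 4.4, concerns finitely many tensors outside a two-dimensional subspace. It shows that one spectrum suffices if the excitation profile is a finite mixture of Lorentzians and the field avoids a finite set. This set depends neither on the nuclei nor on their number. For other profiles, such as Gaussians, we obtain the same conclusion from an interval of fields. Section 5 combines the one-spectrum result with the drift model to give strong consistency and a CLT for structural parameters.

Thirdly, can a whole distribution of positions be recovered, as one would wish for a flexible molecule? Section 6 shows that it cannot. If arbitrarily large distances are allowed, finitely many fields do not even determine the distribution of distances.

Several ingredients are known. The joint law of two quadratic forms on the sphere is the two-dimensional powder pattern of solid-state NMR [LHE80]. It is also the real numerical shadow of [DGP+15], and its connection with a determinant is classical. That a smooth hyperbolic cubic has two inequivalent definite symmetric determinantal representations follows from work of Vinnikov and of Helton and Vinnikov, see [PSV12, Theorem 2.1]. Section 3 gives an elementary version that includes singular cubics. We have not seen its consequence for magnetic resonance noted before. Reducing the identifiability of mixtures to linear independence goes back to [YS68]. Our proof of that independence uses monodromy arguments in the tradition of [Man63] and [Del71, §4.4].

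### 1.1 Tensors, Mirror Images and Cubics

Throughout, $G=\operatorname{diag}(g_1,g_2,g_3)$ with known $g_1<g_2<g_3$, the squared principal $g$-values. The random vector $n$ is uniform on the unit sphere of $\mathbb R^3$.

A *tensor* is a real symmetric $3\times3$ matrix $A$. It is *proper* if it is not a linear combination of $\mathrm{Id}$ and $G$. Its *mirror images* are the matrices $DAD$ with $D=\operatorname{diag}(\pm1,\pm1,\pm1)$, and together they form its *mirror class*. In suitable units, a *point dipole* at position $r\in\mathbb R^3\setminus\{0\}$ has the tensor
$$A(r)=\|r\|^{-5}\left(3rr^T-\|r\|^2\,\mathrm{Id}\right).$$
It is proper, since it has exactly two distinct eigenvalues.

With $a_i=A_{ii}$ and $v=(A_{23},A_{13},A_{12})$, the *cubic* of $A$ is
$$
p_A(\lambda,s,t):=\det(\lambda\,\mathrm{Id}+sG+tA)=\prod_i(\lambda+sg_i+ta_i)-t^2\sum_i(\lambda+sg_i+ta_i)v_i^2+2t^3v_1v_2v_3 .
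$$

**Lemma 1.1.** *Two real or complex symmetric matrices have the same cubic if and only if they have the same value of*
$$\Psi(A):=\Big(a_1,\,a_2,\,a_3,\ \sum_i v_i^2,\ \sum_i g_iv_i^2,\ 2v_1v_2v_3-\sum_i a_iv_i^2\Big).$$
*The diagonal of $A$ is a fixed linear function of $p_A$.*

*Proof.* The coefficient of $t$ is $\sum_i a_i\prod_{k\ne i}(\lambda+sg_k)$. The three products are linearly independent, so this coefficient gives the diagonal. Now compare the coefficients of $t^2$ and $t^3$. ∎

The *spectral class* of $A$ is the set $\langle A\rangle$ of tensors whose cubic is $p_A$ or $p_{-A}$. We write $\partial_{\dot A}$ for the derivative with respect to $A$ in direction $\dot A$.

## 2 Orientation-Selective Model

Let $n$ be the direction of the magnetic field in the molecular frame. A molecule is excited when $n^TGn$ is close to a value $\gamma$ set by the field strength, and we call $\gamma\in\mathbb R$ the *field*. To first order, a nucleus of spin $1/2$ with tensor $A$ then contributes two lines at offsets $\pm\frac12n^TAn$ from its Larmor frequency.

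**Definition 2.1 (Orientation-Selective Model).** The following functions on $\mathbb R$ are known:

- the *excitation profile* $w$, which is positive, integrable and real-analytic;
- the *efficiency* $m$, which is even, real-analytic and not identically zero, for example $m=1$ or the Mims factor $m(y)=\sin^2(\pi\tau y)$;
- the *line shape* $\ell$, a centered Gaussian or Lorentzian density.

An *ensemble* is a nonzero finite Borel measure $\mu$ on a bounded set of proper tensors. It is called *finite* if it has finite support. Its *spectrum* at the field $\gamma$ is
$$
I_{\mu,\gamma}(f)=\int\mathbb E\Big[w(n^TGn-\gamma)\,m(n^TAn)\Big(\ell\big(f-\tfrac12n^TAn\big)+\ell\big(f+\tfrac12n^TAn\big)\Big)\Big]\,\mu(dA).\tag{1}
$$
For finite ensembles we write $\mu\approx\mu'$ if they give the same mass to every spectral class.

The atoms of a finite ensemble may stand for different nuclei or for different conformations. Let $Q_A$ be the joint law of $(n^TGn,n^TAn)$. Suppressing $\gamma$, define a measure $\sigma_A$ on $\mathbb R$ by
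$$\langle\sigma_A,h\rangle=\mathbb E\big[w(n^TGn-\gamma)\,h(n^TAn)\big].$$
For proper $A$ it has no atoms. Put $Q_\mu=\int(Q_A+Q_{-A})\,d\mu$ and $\sigma_\mu=\int(\sigma_A+\sigma_{-A})\,d\mu$. Then $Q_\mu$ determines $\sigma_\mu$, and
$$I_{\mu,\gamma}(f)=\big\langle\sigma_\mu(dy),\,m(y)\,\ell(f-y/2)\big\rangle .$$
All of these formulas extend linearly to signed $\mu$.

**Lemma 2.2.** *If $M$ is a complex symmetric $3\times3$ matrix with positive definite real part, then*
$$\mathbb E\,(n^TMn)^{-3/2}=(\det M)^{-1/2},\tag{2}$$
*with the branch that is positive for real $M$. Consequently, $Q_A=Q_{A'}$ if and only if $p_A=p_{A'}$.*

*Proof.* Evaluating $\int_{\mathbb R^3}e^{-x^TMx}dx$ in polar coordinates gives (2). Hence, for small $s,t$,
$$\int(1+sx+ty)^{-3/2}\,Q_A(dx,dy)=p_A(1,s,t)^{-1/2}.\tag{3}$$
The Taylor coefficients on the left are nonzero multiples of the mixed moments, and these determine a compactly supported measure. ∎

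The next lemma removes the instrument functions, together with the scale and offset left by the drift.

**Lemma 2.3.**

*(i) Let $\sigma$ be a compactly supported distribution. If $f\mapsto\langle\sigma(dy),m(y)\ell(f-y/2)\rangle$ is constant on an open interval, then $\sigma$ has finite support.*

*(ii) Let $\mu,\mu'$ be ensembles. Suppose that for every $\gamma$ in an open interval, $I_{\mu,\gamma}=c(\gamma)I_{\mu',\gamma}+c_0(\gamma)$ on an open interval of frequencies. Then $c(\gamma)$ equals the ratio $c$ of the total masses, and $Q_\mu=cQ_{\mu'}$.*

*Proof.* (i) The function is analytic and vanishes at infinity, so it is zero. The Fourier transform of $\ell$ has no zeros, so $m\sigma=0$. The zeros of $m$ are isolated.

(ii) By (i) and the absence of atoms, $\sigma_\mu=c(\gamma)\sigma_{\mu'}$. Comparing masses gives $c(\gamma)=c$. For continuous $h$, the function
$$\gamma\mapsto\int w(x-\gamma)h(y)\,(Q_\mu-cQ_{\mu'})(dx,dy)$$
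is analytic and vanishes on an interval, hence everywhere. The Fourier transform of $w$ is nonzero near the origin, and that of a compactly supported measure is entire. So the $x$-marginal of $h(y)(Q_\mu-cQ_{\mu'})$ vanishes for every $h$. ∎

## 3 Twin Tensors

By Lemma 2.2, tensors with the same cubic have the same spectra for every choice of $w,m,\ell$ and $\gamma$. We now find all such tensors. Put $e=(g_2-g_3,\ g_3-g_1,\ g_1-g_2)$ and
$$\Delta(A):=e_1v_2^2v_3^2+e_2v_1^2v_3^2+e_3v_1^2v_2^2-v_1v_2v_3\sum_i a_ie_i .$$
This is a nonzero polynomial, so $\Delta(A)\neq0$ for almost every $A$.

**Theorem 3.1 (Twins).** *The tensors with cubic $p_A$ form*

*(i) at most two mirror classes;*

*(ii) exactly two if $\Delta(A)\ne0$, in which case $\Psi$ is a local diffeomorphism at $A$;*

*(iii) exactly one if $A$ has a repeated eigenvalue.*

We call the members of the second mirror class *twins* of $A$.

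*Proof.* A mirror class is determined by the diagonal, the numbers $x_i=v_i^2$ and $y=v_1v_2v_3$. Every $(x,y)$ with $x_i\ge0$ and $y^2=x_1x_2x_3$ occurs. The vector $e$ spans the orthogonal complement of $(1,1,1)$ and $(g_1,g_2,g_3)$. By Lemma 1.1, a tensor $A'$ therefore has cubic $p_A$ exactly when it has the same diagonal and, for some real $t$,
$$x'=x+te,\qquad y'=y+ct,\qquad\text{where } c=\tfrac12\sum_i a_ie_i .$$
The signs of $e$ are $(-,+,-)$. Hence the zeros of $\prod_i(x_i+te_i)$ can be ordered as $t_1\le0\le t_2\le t_3$, and all $x_i'$ are nonnegative exactly for $t\in[t_1,t_2]$. The mirror classes in question thus correspond to the roots in $[t_1,t_2]$ of
$$R(t)=\prod_i(x_i+te_i)-(y+ct)^2 .\tag{4}$$
This polynomial has positive leading coefficient and satisfies $R(t_i)\le0$, $R(0)=0$ and $R'(0)=\Delta(A)$.

To see (i), note that $R$ has a root in $[t_3,\infty)$. If this root lies in $[t_1,t_2]$, it equals $t_2=t_3$. It is then a double zero of the product and a zero of $y+ct$, hence a multiple root of $R$. In both cases $[t_1,t_2]$ contains at most two distinct roots.

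To see (ii), note that $t_3=0$ would give $v_1=v_3=0$ and $\Delta(A)=0$. So $t_3>0$. As $R'(0)\neq0$, there is $t^*<t_3$ with $R(t^*)>0$. The product in (4) is positive at $t^*$, so $t^*\in(t_1,t_2)$. Hence $[t_1,t_2]$ contains a root on each side of $t^*$. The Jacobian matrix of $\Psi$ is block triangular. Its lower block has the rows $2v$, $2Gv$ and $2(v_2v_3-a_1v_1,\ v_1v_3-a_2v_2,\ v_1v_2-a_3v_3)$, with determinant $-8\Delta(A)$.

To see (iii), write $A=c_1\mathrm{Id}+c_2uu^T$ with a unit vector $u$. A tensor with the same cubic has the same eigenvalues, so it equals $c_1\mathrm{Id}+c_2u'u'^T$ with a unit vector $u'$. If $c_2\ne0$, equality of the diagonals gives $u_i'=\pm u_i$. ∎

Since $R(t)/t$ is quadratic, twins can be computed in closed form.

**Example 3.2.** Let $g_3-g_2=2(g_2-g_1)$, which is roughly the spacing for a tyrosyl radical. Equality of cubics is unaffected by affine changes of $G$, so we may take $G=\operatorname{diag}(0,1,3)$. The traceless tensors
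$$
A=\begin{pmatrix}3&3&1\\3&0&4\\1&4&-3\end{pmatrix},\qquad A'=\begin{pmatrix}3&1&5\\1&0&0\\5&0&-3\end{pmatrix}
$$
both have $\Psi=(3,0,-3,26,28,3)$, so they are twins. The axes of their largest eigenvalue are approximately $(0.723,0.597,0.347)$ and $(0.864,0.145,0.482)$. These are more than $28^\circ$ apart for every choice of mirror images.

## 4 Identifiability of finite ensembles

In Sections 4.1 and 4.2 the profile is a *Lorentzian mixture*, that is, a finite positive combination of functions $((x-x_0)^2+\eta^2)^{-1}$ with $\eta>0$. Its partial fraction expansion gives
$$w(x-\gamma)=\sum_{l=1}^L\frac{\rho_l}{x-z_l},\qquad z_l=\zeta_l+\gamma,\tag{5}$$
with distinct non-real $\zeta_l$ and $\rho_l\neq0$.

The idea is to attach a family of elliptic curves to each tensor and each pole. A transform of $\sigma_A$ is a sum of elliptic integrals on these families. Analytic continuation then separates the contributions of different tensors.

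### 4.1 Elliptic curves and admissible fields

For a tensor $A$ and non-real $z$, put
$$C=G-z\,\mathrm{Id},\qquad M(\lambda)=C^{-1}(\lambda\,\mathrm{Id}-A),\qquad \xi(\lambda)=\tfrac13\operatorname{tr}M(\lambda).$$
Define polynomials $\alpha,\beta$ by
$$
\frac{p_A(\lambda-sz,\,s,\,-1)}{\det C}=\det\big(s\,\mathrm{Id}+M(\lambda)\big)=x^3+\alpha(\lambda)x+\beta(\lambda),\qquad x=s+\xi(\lambda).\tag{6}
$$
They have degrees at most $2$ and $3$. Their coefficients $\alpha_\infty$ of $\lambda^2$ and $\beta_\infty$ of $\lambda^3$ are obtained by replacing $M$ with $C^{-1}$, so they do not depend on $A$. As $C^{-1}$ has distinct eigenvalues, $\delta=4\alpha^3+27\beta^2$ has degree exactly six.

The $j$-invariant $J_{A,z}=6912\,\alpha^3/\delta$ of the curve $y^2=x^3+\alpha x+\beta$ is a rational function of $\lambda$ of degree at most six. Its value at infinity is
$$
j(z)=256\,\frac{(\chi^2-\chi+1)^3}{\chi^2(\chi-1)^2},\qquad \chi=\frac{(g_1-g_2)(g_3-z)}{(g_1-g_3)(g_2-z)} .
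$$
The poles of $j$ are exactly $g_1,g_2,g_3$. Moreover, $j(z)\notin\{0,1728\}$ is equivalent to $\alpha_\infty\beta_\infty\ne0$.

We use the following properties of the modular polynomials $\Phi_d(X,Y)$, where $\Phi_1=X-Y$, see [Cox13, §11]. Each $\Phi_d$ is irreducible over $\mathbb C$. In each variable it is monic up to sign and has degree $\psi(d)=d\prod_{p\mid d}(1+1/p)$. It vanishes at the $j$-invariants of two lattices if a multiple of one is contained in the other with cyclic quotient of order $d$.

**Definition 4.1.** The field $\gamma$ is *admissible* if $j(z_1)\notin\{0,1728\}$ and
$$\Phi_d\big(j(z_1),j(z_l)\big)\neq0\quad\text{for all } 1\le d\le5,\ 1\le l\le L \text{ with } (d,l)\ne(1,1).$$

**Lemma 4.2.** *All but finitely many fields are admissible.*

*Proof.* Each condition excludes the zeros of a rational function of $\gamma$, so we show that none of these functions vanishes identically. For the first condition this holds because $j$ is not constant. For $l=1$ and $d\ge2$, irreducibility gives $\Phi_d(X,X)\not\equiv0$. For $l\neq1$, the pole sets of $j(\zeta_1+\gamma)$ and $j(\zeta_l+\gamma)$ are different translates of a three-point set. At some complex $\gamma$ only the first function has a pole. Since $\Phi_d$ is monic, the composite has a pole there too. ∎

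### 4.2 Linear independence

The following theorem includes derivatives, which are needed for the CLT.

**Theorem 4.3.** *Let $w$ be a Lorentzian mixture and let $\gamma$ be admissible. Let $A_1,\dots,A_K$ be proper tensors with distinct cubics, let $\dot A_1,\dots,\dot A_K$ be tensors and let $c_1,\dots,c_K\in\mathbb R$. If the distribution*
$$\sum_{k=1}^K\big(c_k\sigma_{A_k}+\partial_{\dot A_k}\sigma_{A_k}\big)$$
*has finite support, then $c_k=0$ and $\partial_{\dot A_k}p_{A_k}=0$ for all $k$.*

*Proof.* By symmetry it suffices to treat $k=1$. For large real $\lambda$ define
$$
u_{A,z}(\lambda)=\sqrt{\det C}\ \mathbb E\Big[\frac{(\lambda-n^TAn)^{-1/2}}{n^TGn-z}\Big].\tag{7}
$$
Put $D_k=c_k+\partial_{\dot A_k}$ and $F_{kl}=D_ku_{A_k,z_l}$. Apply the given distribution to $y\mapsto(\lambda-y)^{-1/2}$. By (5) we obtain
$$\sum_{k,l}\tilde\rho_l\,F_{kl}\in W_0,\qquad\text{with constants }\tilde\rho_l\ne0,\tag{8}$$
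where $W_0$ is spanned by finitely many functions $(\lambda-y_0)^{-i-1/2}$ with $y_0\in\mathbb R$ and $i\in\mathbb N_0$.

Let $S\subset\mathbb C$ be a finite set containing these points $y_0$, the eigenvalues of all $A_k$, and the zeros of $\delta$ for all pairs $(A_k,z_l)$. Fix a large real base point $\lambda_*$. The group $\Gamma=\pi_1(\mathbb C\setminus S,\lambda_*)$ acts by analytic continuation on those germs at $\lambda_*$ that can be continued along all paths in $\mathbb C\setminus S$. Let $\Lambda_{kl}\cong\mathbb Z^2$ be the group of germs of periods of the curve attached to $(A_k,z_l)$, as defined in the Supplementary Information (SI).

By Lemma A.3 of the SI, for each $\mathfrak g\in\Gamma$ there are a sign and a period $b_{kl}(\mathfrak g)\in\Lambda_{kl}$ with
$$
\mathfrak gF_{kl}=\pm F_{kl}+D_kb_{kl}(\mathfrak g),\qquad \mathfrak g(D_k\omega)=D_k(\mathfrak g\omega)\quad\text{for }\omega\in\Lambda_{kl}.\tag{9}
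$$
Thus $V_{kl}=D_k(\Lambda_{kl}\otimes\mathbb C)$ and $W_{kl}=\mathbb CF_{kl}+V_{kl}$ are $\Gamma$-modules. So is
$$W=W_0+\sum_{(k,l)\neq(1,1)}W_{kl}.$$
The module $W_0$ is a sum of one-dimensional modules, and $\dim W_{kl}/V_{kl}\le1$. Hence every two-dimensional composition factor of $W$ is isomorphic to some $\Lambda_{kl}\otimes\mathbb C$ with $(k,l)\ne(1,1)$.

By (8) we have $F_{11}\in W$, and by (9) also $D_1b_{11}(\mathfrak g)\in W$ for all $\mathfrak g$. Lemma A.3 provides a loop with $b_{11}(\mathfrak g)\ne0$. The submodule $\{\omega\in\Lambda_{11}\otimes\mathbb C: D_1\omega\in W\}$ is therefore nonzero. By Lemmas A.1 and A.2, $\Lambda_{11}\otimes\mathbb C$ is irreducible. It follows that $V_{11}\subset W$.

Suppose that $V_{11}\ne0$. Then $V_{11}\cong\Lambda_{11}\otimes\mathbb C$ is a two-dimensional composition factor of $W$. So $\Lambda_{11}\otimes\mathbb C\cong\Lambda_{kl}\otimes\mathbb C$ for some $(k,l)\ne(1,1)$. Lemma A.4 gives $l=1$ and $p_{A_k}=p_{A_1}$, hence $k=1$, a contradiction.

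Thus $V_{11}=0$, which means that $\partial_{\dot A_1}\omega=-c_1\omega$ for every period $\omega\in\Lambda_{11}$. As functions of a lattice basis, $\alpha$ and $\beta$ are homogeneous of degrees $-4$ and $-6$. Therefore
$$\partial_{\dot A_1}\alpha=4c_1\alpha,\qquad\partial_{\dot A_1}\beta=6c_1\beta .$$
The coefficient $\alpha_\infty$ is nonzero and independent of the tensor, so $c_1=0$. Both derivatives then vanish, and Lemma A.1 gives $\partial_{\dot A_1}p_{A_1}=0$. ∎

### 4.3 What the spectra determine

**Theorem 4.4 (Identifiability).** *In the model of Definition 2.1, let $\mu,\mu'$ be finite ensembles with any numbers of atoms.*

*(i) If $\mu\approx\mu'$, then $I_{\mu,\gamma}=I_{\mu',\gamma}$ for every field.*

*(ii) Let $w$ be a Lorentzian mixture and let $\gamma$ be one admissible field. If $I_{\mu,\gamma}=cI_{\mu',\gamma}+c_0$ on an open interval of frequencies, for real $c,c_0$, then $c>0$ and $\mu\approx c\mu'$.*

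*(iii) Let $w$ be any profile. If at every field in an open interval the two spectra agree on an open interval of frequencies, up to a scale and an offset that may depend on the field, then $\mu\approx c\mu'$ for some $c>0$.*

*Proof.* Assertion (i) follows from Lemma 2.2.

For (ii), Lemma 2.3(i) shows that $\sigma_\mu-c\sigma_{\mu'}$ has finite support. By Lemma 2.2 we may collect the terms with equal cubics. The coefficient belonging to $p_A$ is $(\mu-c\mu')(\langle A\rangle)$, or twice this number if $p_A=p_{-A}$. All these coefficients vanish by Theorem 4.3. Comparing total masses gives $c>0$.

For (iii), Lemma 2.3(ii) gives $Q_\mu=cQ_{\mu'}$. Hence the spectra are also proportional for a Lorentzian profile at every field. By Lemma 4.2 we can apply (ii). ∎

In the setting of (ii), one spectrum therefore determines the spectra at all other fields, up to a common factor.

**Corollary 4.5 (Positions).** *In the settings (ii) and (iii), a finite ensemble of point dipoles is determined among all finite ensembles of point dipoles, up to its total mass and to moving mass between positions $(\pm r_1,\pm r_2,\pm r_3)$.*

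*Proof.* Since $\det A(r)>0$, we have $p_{A(r')}\ne p_{-A(r)}$ for all $r,r'$. If $p_{A(r')}=p_{A(r)}$, then $A(r')$ is a mirror image of $A(r)$ by Theorem 3.1(iii). ∎

**Remark 4.6.** Exceptional fields do occur. Let $w$ be even and $\gamma=g_2=(g_1+g_3)/2$. Interchanging the first and third coordinate axes then only changes the sign of $n^TGn-\gamma$, so it leaves the spectrum at this field unchanged.

## 5 Strong consistency and a CLT for the structure in the drift model

Fix a Lorentzian mixture, an admissible field, a compact frequency window and $K\in\mathbb N$. We treat two parametrizations together.

- For *general tensors*, $\theta=(q_k,A_k)_{k=1}^K$ with $q_k>0$ and proper $A_k$. We call $\theta$ *regular* if the $2K$ cubics $p_{\pm A_k}$ are distinct and all $\Delta(A_k)\ne0$.
- For *point dipoles*, $\theta=(q_k,r_k)_{k=1}^K$ with $q_k>0$ and $A_k=A(r_k)$. We call $\theta$ *regular* if no $r_k$ has a zero coordinate and no two of them agree up to signs of coordinates.

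In both cases almost every $\theta$ is regular. Let $\Theta$ be a compact set of parameters, let $\mu_\theta=\sum_kq_k\delta_{A_k}$, and let $I_\theta$ be its spectrum. For distinct frequencies $f_0,\dots,f_N$ in the window put
$$\mathbf I(\theta)=H\big(I_\theta(f_0),\dots,I_\theta(f_N)\big)^T\in\mathbb R^N .$$
Here $H$ is the Helmert sub-matrix, whose kernel consists of the constant vectors. It removes the offset, while the scale is absorbed by the weights $q_k$.

**Lemma 5.1.** *There is $N_0$ such that for all $N\ge N_0$ and every choice of the frequencies the following hold. For $\theta,\theta'\in\Theta$ we have $\mathbf I(\theta)=\mathbf I(\theta')$ if and only if $\mu_\theta\approx\mu_{\theta'}$. The Jacobian matrix of $\mathbf I$ is injective at every regular $\theta\in\Theta$.*

*Proof.* The functions $I_\theta(f)-I_{\theta'}(f)-c$ and $\partial_{\dot\theta}I_\theta(f)-c$ are real-analytic in all their arguments. Taking $\|\dot\theta\|=1$, all relevant arguments lie in a compact semianalytic set. By Gabrielov's theorem, the fibres of a coordinate projection of a compact semianalytic set have a uniformly bounded number of connected components [BM88, Theorem 3.14]. Let $N_0$ be such a bound for the zero sets in $f$. If either function vanishes at $N+1>N_0$ frequencies, it vanishes on an interval.

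The first assertion now follows from Theorem 4.4. For the second, let $\partial_{\dot\theta}\mathbf I(\theta)=0$. Then $\partial_{\dot\theta}\sigma_{\mu_\theta}$ has finite support by Lemma 2.3(i). Theorem 4.3, applied to the $2K$ tensors $\pm A_k$, shows that $\dot q_k=0$ and that each cubic is stationary. For general tensors, Lemma 1.1 and Theorem 3.1(ii) give $\dot A_k=0$. For point dipoles, $\det A(r_k)=2\|r_k\|^{-9}$ and the diagonal of $A(r_k)$ are stationary. So are the squared coordinates of $r_k$, and hence $\dot r_k=0$. ∎

In the centered drift model one observes batches $Y(b)=\phi_b\kappa+\epsilon_b\in\mathbb C^N$, $b=1,\dots,B$. The maximum method extracts a real spectrum $I^{(0)}$ from $[\kappa]\in\mathbb CP^{N-1}$ and an estimator $\hat I^{(B)}$ from the data.

**Assumption 5.2.** We have $I^{(0)}=\mathbf I(\theta^{(0)})$ for some $\theta^{(0)}\in\Theta$. As $B\to\infty$, $\hat I^{(B)}\to I^{(0)}$ almost surely and $\sqrt B\,(\hat I^{(B)}-I^{(0)})\to\mathcal N(0,\mathfrak V)$ in distribution.

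The first part says that the spectral model is correctly specified. The limits are provided by [WZB+23, Section 4] for i.i.d. $\phi_b$ with $0<\mathbb E|\phi_b|^4<\infty$, independent anisotropic Gaussian noise of known covariance, and $[\kappa]$ outside the singular sets of the maximum method. For unknown covariance see [PJPH26].

Define
$$E=\{\theta\in\Theta:\mu_\theta\approx\mu_{\theta^{(0)}}\},\qquad E_B=\operatorname*{arg\,min}_{\theta\in\Theta}\big\|\hat I^{(B)}-\mathbf I(\theta)\big\| .$$

**Theorem 5.3.** *Let $N\ge N_0$ and let Assumption 5.2 hold.*

*(i) The sets $E_B$ are strongly consistent for $E$ in the sense of [BP03], that is, $\sup_{\theta\in E_B}\operatorname{dist}(\theta,E)\to0$ almost surely.*

*(ii) Let $\theta^{(0)}$ be a regular interior point of $\Theta$, and let $\hat\theta^{(B)}$ be a measurable choice of a point of $E_B$ nearest to $\theta^{(0)}$. With the Jacobian matrix $X$ of $\mathbf I$ at $\theta^{(0)}$ and $X^+=(X^TX)^{-1}X^T$,*
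$$\sqrt B\,\big(\hat\theta^{(B)}-\theta^{(0)}\big)\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,\ X^+\mathfrak V(X^+)^T\big).$$

*Proof.* For $\theta\in E_B$ we have $\|\mathbf I(\theta)-I^{(0)}\|\le2\|\hat I^{(B)}-I^{(0)}\|$. Compactness and Lemma 5.1 give (i).

For (ii), each point of $E$ has exactly one atom in each of the $K$ spectral classes of $\theta^{(0)}$, with the same weight. Hence every parameter close to $E$ is equivalent under $\approx$ to one close to $\theta^{(0)}$. For point dipoles, relabel and reflect. For general tensors, relabel, change signs and use the local inverse of $\Psi$ from Theorem 3.1(ii). Equivalent parameters have the same value of $\mathbf I$, so (i) gives $\hat\theta^{(B)}\to\theta^{(0)}$ almost surely.

By Lemma 5.1, $X^TX$ is invertible. The implicit function theorem, applied to the normal equations, shows that $\hat\theta^{(B)}$ is eventually a smooth function of $\hat I^{(B)}$ with derivative $X^+$ at $I^{(0)}$. The delta method completes the proof. ∎

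**Remark 5.4.** The set-valued formulation cannot be avoided, because all points of $E$ give the same spectrum. For a regular parameter with general tensors, Theorem 3.1 gives exactly $2^K$ equivalent structures with $K$ atoms, up to labels, signs and mirror images. Neither more batches nor more fields can separate them.

## 6 Non-identifiability for distributions of positions

We now identify an ensemble of point dipoles with a finite measure on positions, supported away from the origin. Its *distance distribution* is the normalized law of $\|r\|$.

**Theorem 6.1.** *In the model of Definition 2.1 the following hold for every profile.*

*(i) For every open ball $\mathcal B\subset(0,\infty)^3$ there is a smooth function $\varphi\ne0$ with compact support in $\mathcal B$ and integral zero, such that $\varphi(r)\,dr$ has spectrum zero at every field. Hence no position density with a positive lower bound on $\mathcal B$ is determined by its spectra, even up to mirror images.*

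*(ii) For every finite set of fields there are two ensembles of point dipoles, possibly with unbounded distances, which have identical spectra at these fields and different distance distributions.*

*Proof.* (i) Use the coordinates $x_i=r_i^2/\|r\|^5$ on the open octant. In these coordinates
$$a_i=3x_i-(x_1+x_2+x_3),\qquad v_1^2=9x_2x_3\ \text{ (and cyclically)},\qquad v_1v_2v_3=27x_1x_2x_3 .$$
So $P(x;s,t)=p_{A(r)}(1,s,t)$ is a polynomial, of degree at most three in $(s,t)$.

For every multi-index $\nu$ with $|\nu|\le d$ we have $\partial_x^\nu P^{-1/2}=P^{-1/2-d}R_\nu$, where $R_\nu$ is a polynomial of degree at most $3d$ in $(s,t)$. There are $\binom{d+3}{3}$ such multi-indices. Over the field $\mathbb R(x)$, the $R_\nu$ lie in a space of dimension $\binom{3d+2}{2}$, so they are linearly dependent for large $d$. Clearing denominators gives a nonzero differential operator $\mathcal L$ in $x$, with coefficients in $\mathbb R[x]$, such that $\mathcal LP^{-1/2}=0$ for all small $(s,t)$.

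The formal adjoint $\mathcal L^*$ is also nonzero and has polynomial coefficients. So some test function $\varphi_0$ supported in the image of $\mathcal B$ has $\mathcal L^*\varphi_0\neq0$. Integration by parts gives
$$\int(\mathcal L^*\varphi_0)\,P^{-1/2}\,dx=0 .$$
By (3), the corresponding signed mixture of the laws $Q_{A(r)}$ vanishes. Hence so do its total mass and all its spectra. Changing back to the coordinates $r$ gives $\varphi$.

(ii) Let $w_0=1$ and $w_l(n)=w(n^TGn-\gamma_l)$ for the given fields $\gamma_1,\dots,\gamma_L$. A combination of translates of $w$ is analytic and integrable, so it cannot equal $1$ on $[g_1,g_3]$. After discarding redundant fields we may thus assume that $w_0,\dots,w_L$ are linearly independent.

Let $\mathcal M$ be the commutative algebra of finite signed measures on $(0,\infty)$ with bounded support, under multiplicative convolution $*$. For $s>0$, the $s$-th moment is a homomorphism $\mathcal M\to\mathbb R$. For a unit vector $u$, let $\nu_l(u)\in\mathcal M$ be the law of $|3(u^Tn)^2-1|$ weighted by $w_l(n)$.

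Consider the $s$-th moment of $\nu_l(u)$ as a function of $u$. By the Funk–Hecke formula, it arises from the even function $w_l$ by multiplying the harmonic component of degree $2k$ with
$$\int_0^1|3t^2-1|^sP_{2k}(t)\,dt,$$
where $P_{2k}$ is the Legendre polynomial. Each multiplier is analytic in $s$ and positive for large $s$. So there is an $s>0$ at which none of them vanishes. For this $s$ the $L+1$ moment functions are linearly independent. Hence there are directions $u_0,\dots,u_L$ for which the matrix $(\nu_l(u_i))_{l,i}$ has nonzero determinant in $\mathcal M$.

Let $\tau_0,\dots,\tau_L\in\mathcal M$ be the cofactors of the row $l=0$. Define a signed ensemble $\mu$ by placing on the ray through $u_i$ the measure under which $\|r\|^{-3}$ has distribution $\tau_i$. Under $\mu$, the $w_l$-weighted distribution of $|n^TAn|$ is
$$\sum_i\tau_i*\nu_l(u_i).$$
For $l\ge1$ this is zero, so $\mu$ has spectrum zero at all given fields and total mass zero. For $l=0$ it is the nonzero determinant. Since $\nu_0(u)$ does not depend on $u$, we get $\sum_i\tau_i\ne0$. The positive and negative parts of $\mu$ are the required ensembles. ∎

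**Remark 6.2.** An interval of fields does determine the distance distribution. By Lemma 2.3(ii) it determines, after normalization, the even moments of $n^TAn$. These are known positive multiples of the even moments of the bounded variable $\|r\|^{-3}$. This is the uniqueness underlying the classical inversion of powder patterns [BDM81].

## 7 Outlook

For practice, Theorem 3.1 suggests a simple check: whenever a hyperfine tensor with three distinct eigenvalues has been fitted, its twin should be computed from (4) and examined as well. A decision between the two needs information outside model (1). Candidates are quantum chemical calculations, second-order frequency shifts, and additional orientation selection such as that by the nitrogen coupling in nitroxides. Our results do not cover these effects.

Theorem 4.4 is a uniqueness statement and gives no bound on the conditioning, which must deteriorate as nuclei approach each other. Quantitative bounds, an explicit $N_0$ and the rates at non-regular parameters would help in choosing the fields. Finally, we have proved uniqueness from one spectrum only for Lorentzian mixtures. Whether it holds for a Gaussian profile remains open.

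## Supplementary Information

## A Technical Lemmas for Section 4

We use the notation of Section 4. In particular, $z$ is not real, and the finite set $S$ contains the eigenvalues and the zeros of $\delta$ for all pairs $(A,z)$ under consideration.

For $\lambda\notin S$, let $\Lambda(\lambda)\subset\mathbb C$ be the unique lattice whose Weierstrass function satisfies
$$\wp'^2=4\big(\wp^3+\alpha(\lambda)\wp+\beta(\lambda)\big).$$
Locally it has a basis that depends holomorphically on $(\alpha,\beta)$. Multiplying the lattice by $c$ turns $(\alpha,\beta)$ into $(c^{-4}\alpha,c^{-6}\beta)$. A *period* is a local holomorphic function $\omega$ with $\omega(\lambda)\in\Lambda(\lambda)$. The germs of periods at $\lambda_*$ form a group $\Lambda\cong\mathbb Z^2$, on which $\Gamma$ acts through $\mathrm{SL}_2(\mathbb Z)$. Each germ extends uniquely to a holomorphic family of periods for nearby tensors, which defines $\partial_{\dot A}\omega$.

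**Lemma A.1.**

*(i) If two tensors $A,A'$ have the same $(\alpha,\beta)$ at $z$, then $p_A=p_{A'}$. If $\partial_{\dot A}\alpha=\partial_{\dot A}\beta=0$ for a tensor $\dot A$, then $\partial_{\dot A}p_A=0$.*

*(ii) If $A$ is proper and $j(z)\notin\{0,1728\}$, then $J_{A,z}$ is not constant.*

*Proof.* Definition (6) also makes sense for complex symmetric matrices, and $(\xi,\alpha,\beta)$ determines the cubic. Replacing $A$ by $A+\tau C$ with $\tau\in\mathbb C$ leaves $\alpha,\beta$ unchanged and subtracts $\tau$ from $\xi$.

(i) The difference $\tau=\xi-\xi'$ is a constant. So $A+\tau C$ and $A'$ have the same cubic and, by Lemma 1.1, the same diagonal. Thus $\tau(g_i-z)$ is real for all $i$. Since $(g_1-z)/(g_2-z)$ is not real, $\tau=0$.

Similarly, put $\tau=\partial_{\dot A}\xi$. In the direction $\dot A+\tau C$ the triple $(\xi,\alpha,\beta)$ is stationary, and so is the cubic. Hence $\dot A+\tau C$ has diagonal zero, and again $\tau=0$.

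(ii) Suppose that $J_{A,z}$ is constant. Then $\alpha^3/\beta^2$ is a nonzero constant, where $\deg\alpha=2$ and $\deg\beta=3$. So $\alpha=\alpha_\infty(\lambda-a)^2$ and $\beta=\beta_\infty(\lambda-a)^3$ for some $a\in\mathbb C$. These are the polynomials of the matrix $a\,\mathrm{Id}$. Hence $A$ has the cubic of a diagonal matrix $a\,\mathrm{Id}+\tau C$. By Lemma 1.1 it has the same diagonal and $\sum_iv_i^2=0$. As $A$ is real, it equals this matrix and lies in the real span of $\mathrm{Id}$ and $G$. ∎

**Lemma A.2.**

*(i) If $J_{A,z}$ is not constant, then $\Lambda\otimes\mathbb C$ is an irreducible $\Gamma$-module.*

*(ii) On slit neighbourhoods, every period is $O(|\lambda|^{-1/2})$ at infinity and $O\big(|\lambda-\lambda_0|^{-\vartheta}\log(1/|\lambda-\lambda_0|)\big)$ at $\lambda_0\in S$. Here $\vartheta\le\frac12$, and $\vartheta\le\frac13$ if $J_{A,z}$ is not constant.*

*Proof.* (i) Modulo $\pm1$, the action of $\Gamma$ is the monodromy of the period ratio, which is $J_{A,z}$ followed by the inverse of the modular $j$-function. The monodromy of this inverse is all of $\mathrm{PSL}_2(\mathbb Z)$. A non-constant rational function is a finite covering outside finitely many points. So the image of $\Gamma$ has finite index in $\mathrm{SL}_2(\mathbb Z)$. It contains nontrivial powers of both elementary unipotent matrices, and these have no common eigenvector.

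(ii) The lattice $\lambda^{1/2}\Lambda(\lambda)$ has coefficients $(\alpha/\lambda^2,\beta/\lambda^3)$. These are holomorphic at infinity with nonzero discriminant, which gives the first bound.

At $\lambda_0$ put
$$\vartheta=\min\big(\tfrac14\operatorname{ord}_{\lambda_0}\alpha,\ \tfrac16\operatorname{ord}_{\lambda_0}\beta\big),\qquad\lambda=\lambda_0+t^{12}.$$
The coefficients of the lattice $t^{12\vartheta}\Lambda(\lambda)$ are holomorphic at $t=0$ and not both zero there. So the central curve is smooth or nodal, and the periods of such a family are $O(\log(1/|t|))$, see [Kod63].

The degree bounds on $\alpha$ and $\beta$ give $\vartheta\le\frac12$. If $\vartheta>\frac13$, then $\alpha=\alpha_\infty(\lambda-\lambda_0)^2$ and $\beta=\beta_\infty(\lambda-\lambda_0)^3$, so $J_{A,z}$ is constant. ∎

**Lemma A.3.** *The germ $u=u_{A,z}$ from (7) can be continued along all paths in $\mathbb C\setminus S$. For $\mathfrak g\in\Gamma$ we have $\mathfrak gu=\pm u+b(\mathfrak g)$ with $b(\mathfrak g)\in\Lambda$. For $D=c+\partial_{\dot A}$, with the same sign,*
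$$\mathfrak g(Du)=\pm Du+Db(\mathfrak g),\qquad\mathfrak g(D\omega)=D(\mathfrak g\omega)\quad\text{for }\omega\in\Lambda .$$
*If $A$ is not a multiple of $\mathrm{Id}$, then $b(\mathfrak g)\ne0$ for some $\mathfrak g$.*

*Proof.* Let $\operatorname{Im}z>0$. In the other case replace $i\infty$ by $-i\infty$ below. For large real $\lambda$ and $s\in i[0,\infty)$, the matrix $\lambda\,\mathrm{Id}-A+sC$ has positive definite real part, and
$$
\frac{(\lambda-n^TAn)^{-1/2}}{n^TGn-z}=\frac12\int_0^{i\infty}\big(n^T(\lambda\,\mathrm{Id}-A+sC)\,n\big)^{-3/2}ds .
$$
The integrand is $O((1+|s|)^{-3/2})$ uniformly in $n$. Fubini's theorem, (2) and (6) give
$$
u(\lambda)=\int_{\xi(\lambda)}^{\infty}\frac{dx}{2\sqrt{x^3+\alpha(\lambda)x+\beta(\lambda)}},\qquad\text{hence}\qquad\wp\big(u(\lambda);\Lambda(\lambda)\big)=\xi(\lambda).\tag{10}
$$
At every solution of the last equation, $\wp'^2=4\det M(\lambda)$, which is nonzero outside $S$. So the solutions are locally holomorphic, and they are exactly $\pm u+\Lambda$. This proves the first two assertions.

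Now replace $A$ by $A+\varepsilon\dot A$. Along a fixed path and for small $\varepsilon$, the periods and the solutions of (10) are jointly holomorphic in $(\lambda,\varepsilon)$. The signs and integer coefficients that describe continuation along a loop are therefore independent of $\varepsilon$. Differentiating at $\varepsilon=0$ gives the formulas for $D$.

For the last assertion, note that (7) with the principal root defines $u$ on the upper and lower half planes. Choose a real $\lambda_1\notin S$ strictly between the extreme eigenvalues of $A$. Let $U_<$ and $U_>$ be the expectations of
$$(n^TGn-z)^{-1}\,|\lambda_1-n^TAn|^{-1/2}$$
over the events $n^TAn<\lambda_1$ and $n^TAn>\lambda_1$. Both are finite, because $\lambda_1$ is not a critical value of $n^TAn$. Both are nonzero, because $\operatorname{Im}(n^TGn-z)^{-1}$ has constant sign. Dominated convergence gives
$$u(\lambda_1\pm i0)=\sqrt{\det C}\,\big(U_<\mp iU_>\big).$$
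These two values are neither equal nor opposite. Let $\mathfrak g$ run from $\lambda_*$ to $\lambda_1$ through the upper half plane and return through the lower one. Then $\mathfrak gu\ne\pm u$, so $b(\mathfrak g)\neq0$. ∎

The first half of the next proof is a direct argument for the known fact that isomorphic monodromy forces an isogeny, cf. [Del71, §4.4].

**Lemma A.4.** *Let $\gamma$ be admissible and let $A$ be proper. Let $\Lambda$ and $\Lambda'$ belong to $(A,z_1)$ and $(A',z_l)$. If $\Lambda\otimes\mathbb C\cong\Lambda'\otimes\mathbb C$ as $\Gamma$-modules, then $l=1$ and $p_A=p_{A'}$.*

*Proof.* Write $J=J_{A,z_1}$ and $J'=J_{A',z_l}$. By Lemma A.1(ii), $J$ is not constant.

Equivariance of a linear map is a system of linear equations with integer coefficients. So there is a nonzero equivariant map $\iota:\Lambda\to\Lambda'$ whose matrix entries have no common divisor. It is injective by Lemma A.2(i), and its cokernel is cyclic of some order $d$.

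For a basis $\omega_1,\omega_2$ of $\Lambda$ put
$$h=\omega_1\,\iota(\omega_2)-\omega_2\,\iota(\omega_1).$$
Each loop transforms both pairs by the same matrix of determinant one. So $h$ is single-valued on $\mathbb C\setminus S$. By Lemma A.2(ii) and $\frac13+\frac12<1$, its singularities in $S$ are removable. It tends to zero at infinity, so $h=0$.

Hence $\iota$ is multiplication by a single-valued holomorphic function $R$ without zeros on $\mathbb C\setminus S$. Thus $R(\lambda)\Lambda(\lambda)\subset\Lambda'(\lambda)$ with cyclic quotient of order $d$, and $\Phi_d(J,J')=0$ identically. Since $\Phi_d$ is irreducible and $J$ is not constant,
$$\psi(d)=[\mathbb C(J,J'):\mathbb C(J)]\le[\mathbb C(\lambda):\mathbb C(J)]\le6 .$$
Therefore $d\le5$. Letting $\lambda\to\infty$ gives $\Phi_d(j(z_1),j(z_l))=0$, so admissibility forces $d=l=1$.

Now $\Lambda'(\lambda)=R(\lambda)\Lambda(\lambda)$, that is, $\alpha=R^4\alpha'$ and $\beta=R^6\beta'$. The function $R$ is single-valued and $R^4$ is rational, so $R$ is rational. As $R^4=\alpha/\alpha'$ has degree at most two, $R$ is constant. The nonzero leading coefficients $\alpha_\infty,\beta_\infty$ are the same for both tensors, so $R^4=R^6=1$. Thus $(\alpha,\beta)=(\alpha',\beta')$, and Lemma A.1(i) gives $p_A=p_{A'}$. ∎
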